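# On the Value Landscape of Heavy-tailed Policy Search: Lévy Gradient Noise and Infinitely Many Local Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy-tailed policies have been proposed as a way to make policy gradient jump between local maxima. Existing analyses fix a landscape with finitely many nondegenerate peaks and let the tail index act only on the noise. However, the policy determines both the noise and the landscape, and we show that the two hypotheses are generically incompatible. In any Markov decision problem, with any differentiable policy class, suppose the gradient noise has tail index below two in every direction. Then for a generic bounded reward, every local maximum near which the value function is $C^1$ is a limit of other local maxima. The threshold is sharp. For $\alpha$-stable linear feedback on a scalar linear system, we determine the possible value functions exactly: they are all functions of Hölder–Zygmund class $\alpha$, even when the reward must have bounded derivatives of every order. Under a small smooth random perturbation of the reward, a transition occurs at $\alpha=3/2$. Above it there are finitely many stationary points. For $1/2<\alpha<3/2$ they form, when present, a set of Hausdorff dimension $3/2-\alpha$.

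## 1 Introduction

Policy gradient (PG) performs stochastic ascent on a non-concave value function, so it can stall at a poor local maximum. Bedi, Parayil, Zhang, Wang and Koppel (2021) proposed drawing actions from heavy-tailed distributions as a remedy. They model the resulting gradient noise as $\alpha$-stable and bound exit and transition times between peaks.

Their analysis rests on two hypotheses: the noise has tail index $\alpha<2$, and the value function has finitely many nondegenerate local maxima. When noise is added to an optimizer from outside, these can be arranged independently. In policy search, the noise comes from the score of the policy, and the same policy averages the reward to produce the landscape. This suggests a question.

*If a policy really does produce heavy-tailed gradient noise, what can its value landscape look like?*

We find that the tail index of the noise caps the smoothness of the landscape, and that the lost smoothness breaks peaks into infinitely many local maxima. Our results are as follows.

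- If the score has a tail heavier than $u^{-2}$ in every direction, a generic bounded reward has no isolated local maximum near which the value function is $C^1$ (Theorem 1). This holds in every dimension, with no assumption on the dynamics. It can fail for a tail of exactly $u^{-2}$.
- Stable linear feedback on any controllable single-input system has a score of tail index exactly $\alpha$ (Lemma 2). For scalar systems, its value functions are exactly the Hölder–Zygmund class of order $\alpha$ (Theorem 2). In particular, a Cauchy policy with a smooth reward can have a nowhere differentiable value function.
- For randomly perturbed rewards, we locate the transition from finitely to infinitely many local maxima at $\alpha=3/2$, and compute the dimension of the stationary set (Theorem 3).

## 2 Additional Context and Related Work

Metastability theories for heavy-tailed noise start from finitely many attractors (Imkeller and Pavlyukevich, 2008; Şimşekli et al., 2019; Wang, Oh and Rhee, 2022). Garg et al. (2021) observed heavy-tailed policy gradients empirically. Convergence results for Cauchy and weakly smooth policies assume a bounded or square-integrable score (Bedi et al., 2021; Zhang et al., 2022; Fatkhullin et al., 2023). By Lemma 1 below, the noise then has finite variance, so those results do not reach the Lévy regime.

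The closest work on rough landscapes is by Wang, Herbert and Gao (2023). They derive Hölder estimates from a positive Lyapunov exponent, show by examples that the exponent is attained at a point, and give numerical evidence of fractal landscapes. They later show that Gaussian exploration mollifies the objective (Wang, Herbert and Gao, 2024). Harder and Peitz (2024) exhibit value functions that are nowhere differentiable in the state. Our roughness is in the policy parameter, is caused by the exploration noise, and occurs in stable linear systems. We are not aware of an earlier result that characterizes these landscapes exactly or derives the number of local maxima from the tail of the noise.

Several classical ideas enter the proofs. Lemma 3 adapts the positivity argument of Glaeser (1963). Lemma 4 uses top-sets and the two-piece property from the theory of tight immersions (Kuiper, 1970; Banchoff, 1971). It also uses the principle that uniqueness of tilted maximizers forces concavity (see Volle and Hiriart-Urruty, 2012). Theorem 2 uses Calderón's reproducing formula. Theorem 3 uses the second-moment method for level sets and an argument in the spirit of slow points (Kahane, 1985).

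*Notation.* A property is *generic* if it holds outside a countable union of nowhere dense sets. A local maximum is *isolated* if some neighborhood contains no other local maximum. We write $\langle x\rangle=1+|x|$. Positive constants $c,C$ may change from line to line.

## 3 Markov Decision Problems

Consider a Markov decision problem (MDP) with Borel state and action spaces, initial state $s_0$ and discount $\gamma\in(0,1)$. Policies have densities $\pi_\theta(a|s)$, with $\theta$ in an open set $\Theta\subset\mathbb R^d$. Let $\mathcal R$ be the Banach space of bounded Borel rewards with the supremum norm. The occupancy measure and the value function are

$$\rho_\theta=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}_\theta(s_t,a_t),\qquad J_r(\theta)=\frac1{1-\gamma}\int r\,d\rho_\theta .$$

We assume throughout that the score exists. That is, for each $\theta$ and $\rho_\theta$-almost every $(s,a)$, the density is differentiable in its parameter at $\theta$. We write $\ell_\theta=\nabla_\theta\log\pi_\theta$.

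**Example 1 (Triangular policy).** There is one state, and $\pi_\theta(a)=(1-|a-\theta|)_+$. Then $\rho_\theta(|\ell_\theta|>u)=u^{-2}$ for $u\ge1$.

**Example 2 (Lévy feedback policy).** Let $(A,b)$ be a controllable pair, with $A\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$. Set

$$s_0=0,\qquad s_{t+1}=As_t+ba_t,\qquad a_t=\theta\cdot s_t+Z_t .$$

The $Z_t$ are independent with characteristic function $e^{-|\xi|^\alpha}$, where $0<\alpha<2$. We take $\Theta$ to be the set on which $A+b\theta^\top$ has spectral radius below $\gamma^{-1/\alpha}$. This is the stable policy of Bedi et al. with fixed scale and the state as feature vector.

## 4 Policy Gradient Methods

The estimator of Bedi et al. draws an independent horizon $T$ with $\mathbb P(T\ge t)=\gamma^{t/2}$ and returns

$$\hat g=\sum_{t=0}^T\gamma^{t/2}r(s_t,a_t)\sum_{\tau=0}^t\ell_\theta(s_\tau,a_\tau).$$

We express heavy tails through the score.

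**Assumption 1.** For every $\theta\in\Theta$ and $v\neq0$, $\ \sup_{u>0}u^2\rho_\theta(|v\cdot\ell_\theta|>u)=\infty$.

**Lemma 1.** *For $q\ge1$, $\ \mathbb E|v\cdot\hat g|^q\le C_{q,\gamma}\|r\|^q\int|v\cdot\ell_\theta|^q\,d\rho_\theta$.*

Thus Assumption 1 holds whenever, for each $\theta$ and $v\ne0$, some bounded reward gives $v\cdot\hat g$ an infinite moment of order below two. This covers nondegenerate stable noise of index $\alpha<2$ and its whole domain of attraction.

With bounded features and fixed scale, a stable policy has a bounded score. In Example 2 the situation differs: a large action moves the state far away, and the state multiplies the next score.

**Lemma 2.** *In Example 2 the following hold.*

1. *For each $\theta$ and $v\neq0$, $\ cu^{-\alpha}\le\rho_\theta(|v\cdot\ell_\theta|>u)\le Cu^{-\alpha}$ for $u\ge1$. If $\inf|r|>0$, then also $\mathbb P(|v\cdot\hat g|>u)\ge cu^{-\alpha}$.*
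2. *Every $J_r$ is continuous, and locally uniformly in $\theta$,*
$$|J_r(\theta+h)-2J_r(\theta)+J_r(\theta-h)|\le C\|r\|\,|h|^\alpha .$$

Both lemmas are proved in Appendix A.

## 5 Landscape Analysis

We first treat arbitrary MDPs, and then describe the landscapes of Example 2 in detail.

### 5.1 Heavy Tails and Isolated Maxima

Our first lemma says that smooth landscapes force a light score.

**Lemma 3.** *Let $\theta(h)$ be a curve in $\Theta$ with $\theta(0)=\theta$ and derivative $v$ at $0$. Suppose $h\mapsto J_r(\theta(h))$ has a derivative $D(r)$ at $0$ for every $r\in\mathcal R$.*

1. *If $D\equiv0$, then $v\cdot\ell_\theta=0$ holds $\rho_\theta$-almost everywhere.*
2. *Let $\beta\in(0,1]$. If $|J_r(\theta(h))-J_r(\theta)-hD(r)|\le C\|r\||h|^{1+\beta}$ for all $r$ and all $|h|\le h_0$, then $\rho_\theta(|v\cdot\ell_\theta|>u)=O(u^{-1-\beta})$.*

**Corollary 1.** *Suppose $\limsup_{u\to\infty}u^\alpha\rho_\theta(|\ell_\theta|>u)>0$ at one point $\theta$, with $1\le\alpha<2$. Then for generic $r\in\mathcal R$, there is no $\beta>\alpha-1$ such that $J_r$ has a $\beta$-Hölder gradient near $\theta$.*

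The proofs are in Appendix B. Bedi et al. assume that their Hölder exponent satisfies $\beta\le\alpha-1$. When $\alpha$ is the tail index of the score, Corollary 1 shows that this relation is forced.

Roughness alone does not produce local maxima, since a rough function can be monotone or unimodal. The main step is the following converse to the genericity of Morse functions.

**Lemma 4.** *Let $\mathcal X$ be a Banach space, $U\subset\mathbb R^d$ an open set, and $r\mapsto J_r$ a continuous linear map from $\mathcal X$ to $C^1(U)$. Suppose the gradients $\nabla J_r(\theta)$, $r\in\mathcal X$, span $\mathbb R^d$ at every $\theta$. Call a curve $\theta(h)$ in $U$ tame if it has a derivative $v\ne0$ at $0$ and, for some $C$ and $h_0>0$,*

$$|J_r(\theta(h))-J_r(\theta(0))-h\,v\cdot\nabla J_r(\theta(0))|\le C\|r\|h^2\qquad(r\in\mathcal X,\ |h|\le h_0).$$

*If there is no tame curve, then for generic $r$ the function $J_r$ has no isolated local maximum.*

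**Theorem 1 (No isolated maxima).** *Under Assumption 1, the following holds for generic $r\in\mathcal R$. Every local maximum of $J_r$ that has a neighborhood on which $J_r$ is $C^1$ is a limit of other local maxima.*

Both statements are proved in Appendix C. Under Lévy gradient noise, therefore, the rewards whose landscape is $C^1$ with a finite, nonzero number of peaks form a meagre set. A small perturbation of a continuous landscape cannot remove all local maxima near a strict one. In a $C^1$ family, a generic small perturbation thus turns a strict peak into infinitely many local maxima.

The exponent in Assumption 1 is sharp. In Example 1 every $J_r$ has a Lipschitz derivative, and almost everywhere

$$(1-\gamma)J_r''(\theta)=r(\theta+1)-2r(\theta)+r(\theta-1).$$

For every $r$ close enough to $\cos\pi a$, the function $J_r$ is strictly concave on $[-1/3,1/3]$ and has an interior maximum. So an open set of rewards has an isolated maximum.

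### 5.2 The Exact Class of Landscapes

From now on we consider Example 2 with $d=1$. Fix a compact interval $I$ on which $0<|A+b\theta|<\gamma^{-1/\alpha}$.

Let $\mathcal R^\infty$ be the Fréchet space of bounded smooth rewards with bounded derivatives of every order. The Hölder–Zygmund space $\Lambda^\alpha(I)$ consists of the continuous functions with finite norm

$$\|F\|=\sup|F|+\sup_{\theta\pm h\in I,\ h\neq0}\frac{|F(\theta+h)-2F(\theta)+F(\theta-h)|}{|h|^\alpha}.$$

It equals $C^{0,\alpha}(I)$ for $\alpha<1$ and $C^{1,\alpha-1}(I)$ for $\alpha>1$.

**Theorem 2 (Tail index equals smoothness).** *For every $\alpha\in(0,2)$,*

$$\{J_r|_I:r\in\mathcal R\}=\{J_r|_I:r\in\mathcal R^\infty\}=\Lambda^\alpha(I).$$

*For generic $r\in\mathcal R^\infty$, no local maximum in the interior of $I$ is isolated. If $\alpha\le1$, the local maxima are generically dense in $I$.*

The proof is in Appendix D. Its idea is that, at state $s$, the policy averages the reward over a window of width $1/|s|$ in $\theta$. States of size about $|s|$ carry occupancy about $|s|^{-\alpha}$. The state therefore acts as the scale in a wavelet expansion of $J_r$.

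For instance, take the integrator $s_{t+1}=s_t+a_t$, a Cauchy policy and $I=[-0.9,-0.1]$. Some reward in $\mathcal R^\infty$ gives exactly $J_r(\theta)=\sum_{n\ge0}2^{-n}\cos(2^n\theta)$ on $I$. Its policy gradient exists nowhere on $I$.

Gaussian noise behaves very differently. Where $|A+b\theta|<1$, the densities of $(s_t,a_t)$, $t\ge1$, extend holomorphically in $\theta$, with $L^1$ norms locally bounded uniformly in $t$. Every $J_r$ is then real-analytic, so it is constant or has isolated stationary points.

### 5.3 Random Rewards and a Transition at $\alpha=3/2$

Generic behavior in the sense of Baire need not be typical in a probabilistic sense, so we also consider random rewards. Let $r_0\in\mathcal R$ vanish for large $|s|$. Let $\phi\ge0$ be a nonzero smooth function supported in $[-1,1]^2$, of arbitrarily small height. Define

$$r(s,a)=r_0(s,a)+\sum_{i,j\in\mathbb Z}\xi_{ij}\,\phi(s-i,a-j),$$

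where the $\xi_{ij}$ are independent and uniform on $[-1,1]$.

**Theorem 3 (Stationary set of a random landscape).** *The following hold almost surely on $I$.*

1. *If $3/2<\alpha<2$, then $J_r$ is $C^2$ and has finitely many stationary points, all nondegenerate.*
2. *If $1/2<\alpha<3/2$, then $J_r$ is $C^1$. Every open subinterval containing a stationary point contains infinitely many local maxima, and its stationary points form a set of Hausdorff dimension $3/2-\alpha$.*
3. *If $\alpha\le1/2$, then $J_r$ is almost everywhere non-differentiable and its local maxima are dense.*

The proof is in Appendix E. Under a Cauchy policy, a strict interior peak of $J_{r_0}$ turns into a stationary set of dimension $1/2$ under every sufficiently small perturbation of this form.

| Tail index | Generic smooth reward | Random reward |
|---|---|---|
| $3/2<\alpha<2$ | no isolated maximum | finitely many stationary points |
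| $1<\alpha<3/2$ | no isolated maximum | stationary set of dimension $3/2-\alpha$ |
| $1/2<\alpha\le1$ | dense local maxima | stationary set of dimension $3/2-\alpha$ |
| $\alpha\le1/2$ | dense local maxima | dense local maxima |

*Table 1: Landscapes of the scalar Lévy feedback policy. Dimensions refer to nonempty stationary sets.*

## 6 Conclusion

In policy search, the tail of the gradient noise and the geometry of the objective cannot be chosen separately. Noise of tail index below two is generically incompatible with a $C^1$ landscape that has an isolated peak. For scalar stable feedback, the tail index is exactly the smoothness exponent of the class of value functions.

These results do not show that heavy-tailed search performs badly. For $\alpha>1$ in Example 2, stationary points at distance $h$ differ in value by $O(h^\alpha)$, so a metastability theory for clusters of maxima may still hold. We leave open the case $\alpha=3/2$ of Theorem 3, and whether Theorem 1 persists when only some directions are heavy-tailed.

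# Appendix

## A Technical Details of Policy Search

Let $p$ be the density of $Z_t$. It is even, positive and smooth. The function $\bar p(x)=x^{1+\alpha}p(x)$ has an asymptotic expansion in powers of $x^{-\alpha}$ that may be differentiated termwise (Zolotarev, 1986, Chapter 2). In particular, as $x\to\infty$,

$$\bar p(x)\to\bar p_\infty>0,\qquad (x\partial_x)^k\bar p(x)\to0\quad(k\ge1).\tag{1}$$

Hence $|p^{(k)}(x)|\le C_k\langle x\rangle^{-1-\alpha-k}$, the ratio $p'/p$ is bounded, and $p'(x)<0$ for large $x$.

### A.1 Proof of Lemma 1

Exchanging the two sums gives

$$|v\cdot\hat g|\le\frac{\|r\|}{1-\sqrt\gamma}\sum_{\tau\ge0}\gamma^{\tau/2}\mathbf 1_{\tau\le T}\,|v\cdot\ell_\theta(s_\tau,a_\tau)|.$$

Apply Jensen's inequality with weights proportional to $\gamma^{\tau/2}$ and take expectations. Since $\mathbb P(T\ge\tau)=\gamma^{\tau/2}$, time $\tau$ receives weight proportional to $\gamma^\tau$, as in $\rho_\theta$. ∎

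### A.2 Proof of Lemma 2

The score at time $t$ is $-(p'/p)(Z_t)\,s_t$. Put $K=A+b\theta^\top$. The pair $(K,b)$ is controllable, so there is a first $t\ge1$ with $v\cdot K^{t-1}b\ne0$. Then $v\cdot s_\tau=0$ for $\tau<t$, while $v\cdot s_t$ is a nonzero multiple of $Z_0$ and is independent of $Z_t$. This gives the lower bound for the score. On $\{T=t\}$ we have $v\cdot\hat g=\gamma^{t/2}r(s_t,a_t)\,v\cdot\ell_\theta(s_t,a_t)$, which gives the lower bound for $\hat g$.

Around any point of $\Theta$, choose a ball, a norm and $\kappa>1$ such that $\gamma\kappa^\alpha<1$ and $\|A+b\theta^\top\|\le\kappa$ on the ball. Allow the parameter to vary deterministically with time inside the ball. Then $|s_t|\le C\kappa^t\sum_{j<t}|Z_j|$, so a union bound gives

$$\mathbb P(|s_t|>u)\le Ct^3\kappa^{\alpha t}u^{-\alpha}.$$

Summing against $\gamma^t$ finishes part 1. For $n_h(s)=\min(1,|h||s|)$, integrating this tail gives

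$$\mathbb E\,n_h(s_t)^2\le Ct^3\kappa^{\alpha t}|h|^\alpha.\tag{2}$$

The density of $(a_0,\dots,a_t)$ is $\prod_{j\le t}\pi_j$, where $\pi_j=p(a_j-\theta\cdot s_j)$ and $s_j$ is a fixed function of the earlier actions. Continuity of $J_r$ follows from Scheffé's lemma.

Let $\pi_j^\pm$ correspond to $\theta\pm h$, and put $\delta_j^\pm=\pi_j^\pm-\pi_j$. Since $p''\in L^1$ and $p'/p$ is bounded,

$$\int|\delta_j^++\delta_j^-|\,da_j\le Cn_h(s_j)^2,\qquad|\delta_j^\pm|\le Cn_h(s_j)(\pi_j^\pm+\pi_j).$$

Telescoping twice gives

$$\prod_j\pi_j^\pm-\prod_j\pi_j=\sum_j\delta_j^\pm\prod_{i\ne j}\pi_i+\sum_{j<k}\delta_j^\pm\delta_k^\pm\prod_{i<k,\ i\ne j}\pi_i\prod_{i>k}\pi_i^\pm .$$

Add the two versions. The $j$th combined single term has $L^1$ norm at most $C\,\mathbb En_h(s_j)^2$. Each double term is bounded by $Cn_h(s_j)n_h(s_k)$ times a sum of four trajectory densities with time-varying parameters. By (2) and Cauchy–Schwarz, the total $L^1$ norm is at most $C(t+1)^5\kappa^{\alpha t}|h|^\alpha$. Summing against $\gamma^t$ proves part 2. ∎

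## B Proofs of Lemma 3 and Corollary 1

**Proof of Lemma 3.** The signed measures $\nu_h=(\rho_{\theta(h)}-\rho_\theta)/h$ converge on every bounded Borel function. Along $h=1/n$ their total variations are bounded, by the uniform boundedness principle. By the Nikodym convergence theorem, their limit is a finite signed measure $\nu$.

If $\rho_\theta(E)=0$, then $h\mapsto\rho_{\theta(h)}(E)$ has a minimum at $0$, so $\nu(E)=0$. Thus $\nu=L\rho_\theta$ for some $L\in L^1(\rho_\theta)$. Let $\bar L$ be the conditional expectation of $L$ given $s$. We claim that

$$v\cdot\ell_\theta=L-\bar L\qquad\rho_\theta\text{-almost everywhere}.\tag{3}$$

Let $m_n$ and $m$ be the densities of the state marginals of $\rho_{\theta(1/n)}$ and $\rho_\theta$ with respect to a common probability measure. Let $\pi_n$ and $\pi$ be the corresponding policies. Put

$$f_n=n\,m_n(\pi_n-\pi)=n(m_n\pi_n-m\pi)-n(m_n-m)\pi .$$

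Testing $\nu_{1/n}$ against $r$ and against $s\mapsto\int r(s,a)\pi(a|s)\,da$ shows that $f_n\to(L-\bar L)m\pi$ weakly in $L^1$. Also $m_n\to m$ in $L^1$. So along a subsequence, $f_n\to(v\cdot\ell_\theta)m\pi$ almost everywhere on $\{m\pi>0\}$. Weak and almost everywhere limits agree by Egorov's theorem. This proves (3), and part 1 follows.

The hypothesis of part 2 says that $\rho_{\theta(h)}-(1+hL)\rho_\theta$ has total variation at most $C|h|^{1+\beta}$. On $\{hL\le-2\}$ this measure dominates $\rho_\theta$. Taking $h=\pm2/u$ gives $\rho_\theta(|L|\ge u)\le Cu^{-1-\beta}$ for large $u$. By conditional Jensen,

$$u\,\rho_\theta(|\bar L|>2u)\le\int(|L|-u)_+\,d\rho_\theta\le Cu^{-\beta}.$$

Now apply (3). ∎

**Proof of Corollary 1.** Fix a rational $\beta\in(\alpha-1,1]$ and a large integer $N$. Consider the rewards for which some vector $g$ satisfies

$$|J_r(\theta+x)-J_r(\theta)-g\cdot x|\le N|x|^{1+\beta}\qquad(|x|\le1/N).$$

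They form a closed, convex, symmetric set. If this set had an interior point, it would contain a ball about $0$. Lemma 3 along the coordinate lines would then give $\rho_\theta(|\ell_\theta|>u)=O(u^{-1-\beta})$, a contradiction. So each of these countably many sets is nowhere dense. Together they contain every reward whose gradient is Hölder near $\theta$ with exponent above $\alpha-1$. ∎

## C Proofs of Lemma 4 and Theorem 1

### C.1 Proof of Lemma 4

By the spanning hypothesis, $U$ is covered by countably many $C^1$ charts of the form $(J_{r_1},\dots,J_{r_d})$. Local maxima and tame curves are preserved by $C^1$ changes of coordinates. So we may work in one chart, where every linear function is $J_r$ for some $r$ in the span of $r_1,\dots,r_d$.

For a closed ball $B$ with rational center and radius, let $E_B$ be the set of $r$ such that $J_r$ has exactly one local maximum in $\operatorname{int}B$ and

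$$\max_{\partial B}J_r<\max_BJ_r.\tag{4}$$

An isolated local maximum is strict, so every $r$ that has one lies in some $E_B$. It suffices to show that each $E_B$ is nowhere dense.

Suppose instead that $E_B$ is dense in a nonempty open set $W$. After shrinking $W$, we may assume that (4) holds throughout $W$. We construct a tame curve.

**Step 1: top-sets are connected.** Define *top-sets* recursively. Each set $\operatorname{argmax}_BJ_r$ with $r\in W$ is a top-set. If $M$ is a top-set and $g\in\mathcal X$, then so is $\operatorname{argmax}_MJ_g$. All top-sets are compact subsets of $\operatorname{int}B$.

Say that a continuous function $F$ *splits* on a compact set $M\subset B$ if there are disjoint open sets $U_1,U_2$, with closures in $\operatorname{int}B$, such that

$$\max_{M\cap\overline U_i}F>\max_{M\cap\partial U_i}F\qquad(i=1,2).$$

Here $\max\emptyset=-\infty$. Splitting on $B$ is stable under small uniform perturbations and produces two local maxima in $\operatorname{int}B$. Hence no $J_r$ with $r\in W$ splits on $B$.

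Let $M'=\operatorname{argmax}_MF$. For continuous $G$ and compact $K\subset M$,

$$\varepsilon^{-1}\Big(\max_K(F+\varepsilon G)-\max_MF\Big)\longrightarrow\max_{K\cap M'}G\qquad(\varepsilon\downarrow0).$$

So if $G$ splits on $M'$, then $F+\varepsilon G$ splits on $M$ for small $\varepsilon$. By induction, no $J_g$ with $g\in\mathcal X$ splits on any top-set. The zero function splits on every disconnected compact subset of $\operatorname{int}B$. Therefore every top-set is connected.

**Step 2: a piece on which maximizers form convex sets.** We find the following data:

- a compact convex set $D$ in some $\mathbb R^m$, $m\ge1$, with an interior point $z_0$;
- a continuous function $\varphi$ on $D$, differentiable at $z_0$ with gradient $c_0$, such that $z_0$ maximizes $\varphi(z)-c_0\cdot z$;
- a map $\Gamma:D\to B$ that is either injective and affine, or is the graph map $z\mapsto(z,\varphi(z))$ in an affine subspace.

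They will have the property that, for some $\delta>0$,

$$\operatorname*{argmax}_{z\in D}\big[\varphi(z)-c\cdot z+J_g(\Gamma(z))\big]\ \text{ is convex whenever }|c-c_0|\le\delta,\ \|g\|\le\delta.\tag{5}$$

If every top-set is a point, take $D=B$, $\Gamma=\mathrm{id}$ and $\varphi=J_r$ for any $r\in W$, and let $z_0$ be the maximizer of $\varphi$.

Otherwise, among top-sets with more than one point, choose $M$ whose affine hull has the least dimension $k$. If $k=1$, then $M$ is a segment by Step 1. Parameterize it affinely and take $\varphi=0$. The sets in (5) correspond to top-sets, so they are intervals.

Suppose $k\ge2$, and work in the affine hull of $M$ with coordinates $(z,w)\in\mathbb R^{k-1}\times\mathbb R$. Any top-set $M'\subset M$ with more than one point has affine dimension $k$. It also contains the boundary of $\operatorname{conv}M'$. Indeed, each boundary point lies in the convex hull of the maximizers over $M'$ of some nonconstant affine function. These maximizers form a top-set of dimension below $k$, hence a single point. In particular, $M'$ contains two points with the same $z$.

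Let $\varphi$ be the concave function whose graph is the upper boundary of $\operatorname{conv}M$. This graph lies in $M$. Let $z_0$ be a point of differentiability interior to the domain of $\varphi$, let $D$ be a small closed ball about $z_0$, and let $\Gamma$ be the graph map.

For small $\|g\|$, the function $w-c\cdot z+J_g$ is strictly increasing in $w$ on $\operatorname{conv}M$. Its maximizers over $M$ thus form a top-set contained in the graph of $\varphi$. Such a set has no two points with the same $z$, so it is a single point. For $(c,g)=(c_0,0)$ that point is $\Gamma(z_0)$. By compactness it stays in $\Gamma(D)$ for nearby $(c,g)$. This proves (5).

**Step 3: concavity.** Translate and subtract an affine function from $\varphi$, keeping $\Gamma$ fixed, so that $z_0=0$, $c_0=0$ and $\varphi\le\varphi(0)=0$. Choose $t>0$ such that $\{|z|\le2t\}\subset D$ and $\varphi\ge-\delta t/2$ on that ball. Choose $\varepsilon\in(0,\delta]$ such that $|J_g\circ\Gamma|\le\delta t/4$ whenever $\|g\|\le\varepsilon$.

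For such $g$, let $F=\varphi+J_g\circ\Gamma$, and let $\hat F$ be its concave envelope on $D$. The oscillation of $\hat F$ on $\{|z|\le2t\}$ is at most $\delta t$. So at any $z$ with $|z|\le t$, it has a supergradient $c$ with $|c|\le\delta$.

The point $z$ maximizes $\hat F(y)-c\cdot y$. It therefore lies in the convex hull of the maximizers of $F(y)-c\cdot y$. By (5) it is itself such a maximizer, so $F(z)=\hat F(z)$. Thus $\varphi+J_g\circ\Gamma$ is concave on $\{|z|\le t\}$ for every $\|g\|\le\varepsilon$.

**Step 4: the tame curve.** Taking $g=0$ shows that $\varphi$ is concave on this ball. A concave function of one variable is twice differentiable almost everywhere. So there is a line $z_1+he$ in the ball along which $\varphi$ is differentiable at $h=0$, with first-order Taylor remainder $R_\varphi(h)=O(h^2)$. The curve $\Gamma(z_1+he)$ then has a nonzero derivative at $0$.

Let $R_g(h)$ be the first-order Taylor remainder of $J_g$ along this curve. Concavity for $g$ and for $-g$ gives $R_\varphi\pm R_g\le0$ when $\|g\|\le\varepsilon$. By linearity,

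$$|R_g(h)|\le\varepsilon^{-1}\|g\|\,|R_\varphi(h)|\qquad\text{for all }g\in\mathcal X.$$

The curve is tame, a contradiction. ∎

### C.2 Proof of Theorem 1

Fix an open ball $U\subset\Theta$ with rational center and radius. The rewards with $J_r\in C^1(U)$ form a Fréchet space under the norm $\|r\|$ together with the $C^1$ seminorms of $J_r$. Apply the open mapping theorem to its inclusion in $\mathcal R$. Either these rewards form a meagre set, or they are all of $\mathcal R$ and $r\mapsto J_r$ is continuous into $C^1(U)$.

In the second case, Assumption 1 and part 1 of Lemma 3 show that the gradients span $\mathbb R^d$ at every point. Part 2 with $\beta=1$ shows that there is no tame curve. So Lemma 4 applies.

In both cases, the rewards for which $J_r$ is $C^1$ on $U$ and has an isolated local maximum there form a meagre set. Take the union over $U$. ∎

## D Proof of Theorem 2

By Lemma 2, $r\mapsto J_r|_I$ is a bounded map from $\mathcal R$ to $\Lambda^\alpha(I)$. We show that it maps $\mathcal R^\infty$ onto this space.

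Write $k_s(x)=sk(sx)$ for any kernel $k$. We use three standard facts (Triebel, 1983). Multiplication by a smooth compactly supported function is bounded on $\Lambda^\alpha$. There is a bounded linear extension operator from $\Lambda^\alpha(I)$ to functions in $\Lambda^\alpha(\mathbb R)$ supported in a fixed compact set. Finally, if $\hat k$ is smooth with compact support not containing $0$, then

$$\|k_s*G\|_\infty\le C_k\,s^{-\alpha}\|G\|_{\Lambda^\alpha}.\tag{6}$$

**Step 1: the state density.** For $t\ge1$, the state $s_t$ has the law of $c_tZ_0$, where $c_t^\alpha=|b|^\alpha\sum_{j<t}|A+b\theta|^{j\alpha}$. Thus

$$J_r(\theta)=\int r(0,a)p(a)\,da+\iint m(\theta,s)\,r(s,a)\,p(a-\theta s)\,da\,ds,\tag{7}$$

with $m(\theta,s)=\sum_{t\ge1}\gamma^tc_t^{-1}p(s/c_t)$. For $s>0$ put

$$w(\theta,s)=s^{1+\alpha}m(\theta,s)=\sum_{t\ge1}\gamma^tc_t^\alpha\,\bar p(s/c_t).$$

On $I$ we have $c_t\ge|b|$, the $k$th derivative of $\log c_t$ is $O(t^k)$, and $\gamma^tc_t^\alpha$ decays exponentially. By (1) and dominated convergence, for every $k$,

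$$|\partial_\theta^km(\theta,s)|\le C_k\langle s\rangle^{-1-\alpha},\qquad w(\cdot,s)\to w_\infty\ \text{ in }C^k(I)\text{ as }s\to\infty.\tag{8}$$

Here $w_\infty=\bar p_\infty\sum_t\gamma^tc_t^\alpha$ is smooth and positive.

**Step 2: a candidate reward.** Given $F\in\Lambda^\alpha(I)$, let $G$ be the extension of $F/w_\infty$. Fix the following functions:

- $\psi$, with $\hat\psi$ real, smooth, even, supported in $1\le|\xi|\le2$, and $\int_0^\infty\hat\psi(t)\,dt/t=1$;
- $k$, defined by $\hat k=e^{|\xi|^\alpha}\hat\psi$, so that $p*k=\psi$;
- a smooth $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$;
- a smooth $\omega\ge0$ supported in $[1,2]$, with $\int\omega(t)\,dt/t=1$.

For $S\ge1$ set

$$G^{\rm hi}=\int_0^\infty\chi(s/S)\,\psi_s*G\,\frac{ds}s,\qquad G^{\rm lo}=G-G^{\rm hi}.$$

The Fourier multiplier taking $G$ to $G^{\rm lo}$ is smooth and supported in $|\xi|\le4S$. So $G^{\rm lo}$ is a Schwartz function, and $\|G^{\rm lo}\|_{C^3}\le C_S\|F\|$.

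For $S'\ge1$ define $RF=r^{\rm hi}+r^{\rm lo}$, where both terms vanish for $s\le1$ and otherwise

$$r^{\rm hi}(s,a)=\chi(s/S)\,s^\alpha\,(k_s*G)(a/s),\qquad r^{\rm lo}(s,a)=\omega(s/S')\,s^\alpha\,G^{\rm lo}(a/s).$$

Since $G^{\rm lo}$ is Schwartz, $r^{\rm lo}\in\mathcal R^\infty$. For the other term, write $r^{\rm hi}=\chi(s/S)s^{1+\alpha}\int k(a-su)G(u)\,du$. Applying $\partial_s^l\partial_a^j$ to the integral gives

$$\int k^{(j+l)}(a-su)(-u)^lG(u)\,du,$$

which is $O(s^{-1-\alpha})$ uniformly in $a$, by (6). Hence $r^{\rm hi}\in\mathcal R^\infty$ too.

**Step 3: the error.** For bounded $f$ and $s>0$, we have $\int f(a/s)p(a-\theta s)\,da=(p_s*f)(\theta)$. So (7) gives

$$J_{r^{\rm hi}}=\int\chi(s/S)\,w(\cdot,s)\,(\psi_s*G)\,\frac{ds}s,\qquad J_{r^{\rm lo}}=\int\omega(s/S')\,w(\cdot,s)\,(p_s*G^{\rm lo})\,\frac{ds}s .$$

Put $e_s=(w(\cdot,s)-w_\infty)(\psi_s*G)$. By (6) and (8), for $s\ge S$ and $j\le2$,

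$$\sup_I|e_s^{(j)}|\le\varepsilon_S\,s^{j-\alpha}\|F\|,$$

where $\varepsilon_S\to0$ as $S\to\infty$. The second differences of $J_{r^{\rm hi}}-w_\infty G^{\rm hi}$ are therefore at most

$$C\varepsilon_S\|F\|\int_0^\infty s^{-\alpha}\min(1,h^2s^2)\,\frac{ds}s=C'\varepsilon_S\|F\|\,|h|^\alpha .$$

Its supremum is at most $C\varepsilon_S\|F\|$. Fix $S$ so large that its $\Lambda^\alpha(I)$ norm is at most $\|F\|/4$.

Next, $\|p_s*G^{\rm lo}-G^{\rm lo}\|_{C^2}\le C_S\|F\|\,\mathbb E\min(1,|Z_0|/s)$, and the expectation tends to $0$. Together with (8), this lets us fix $S'$, independently of $F$, so that $\|J_{r^{\rm lo}}-w_\infty G^{\rm lo}\|\le\|F\|/4$.

Since $w_\infty G=F$ on $I$, we obtain $\|J_{RF}-F\|\le\|F\|/2$. The linear map $F\mapsto J_{RF}$ is thus invertible on $\Lambda^\alpha(I)$, by a Neumann series. This proves the equality of the three classes.

**Step 4: generic rewards.** The continuous surjection $\mathcal R^\infty\to\Lambda^\alpha(I)$ is open, so preimages of meagre sets are meagre. It suffices to prove the remaining claims for generic $F\in\Lambda^\alpha(I)$.

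For $\alpha>1$, apply Lemma 4 to the inclusion of $\Lambda^\alpha(I)$ in $C^1(\operatorname{int}I)$. No curve is tame, because $|\theta-\theta(0)|^\alpha$ belongs to $\Lambda^\alpha(I)$.

For $\alpha\le1$, the function $F_0=\sum_n2^{-n\alpha}\cos(2^n\theta)$ lies in $\Lambda^\alpha$ and has no finite derivative anywhere (Hardy, 1916). The functions that are monotone on a given rational interval form a closed set. This set has empty interior: if $F$ and $F+\varepsilon F_0$ were both monotone there, $F_0$ would be differentiable almost everywhere there.

So a generic $F$ is monotone on no interval. A continuous function with no local maximum in an interval is quasiconvex there, and hence monotone on a subinterval. The local maxima of a generic $F$ are therefore dense. ∎

## E Proof of Theorem 3

### E.1 Technical Preliminaries

Write $J=J_r=J_{r_0}+\sum\xi_{ij}f_{ij}$, where $f_{ij}$ is the value function of the reward $\phi(s-i,a-j)$. By (1), (7) and (8), $J_{r_0}$ is smooth on $I$, and

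$$|f_{ij}^{(k)}(\theta)|\le C_k\langle i\rangle^{k-1-\alpha}\langle j-\theta i\rangle^{-1-\alpha}.\tag{9}$$

There are also constants $x_0$ and $i_0$ such that

$$f_{ij}'(\theta)\ge c\,i^{-\alpha}\qquad\text{if }i\ge i_0\text{ and }j-\theta i\in[x_0,x_0+1].\tag{10}$$

To see this, take $x_0$ large. On the support of the bump, $a-\theta s$ then stays in a fixed compact set where $p'<0$. In the derivative of (7), the term $-s\,m\,p'$ contributes at least $ci^{-\alpha}$, while $(\partial_\theta m)\,p$ contributes $O(i^{-1-\alpha})$.

Linear combinations of the $\xi_{ij}$ with square-summable coefficients are sub-Gaussian and jointly log-concave. We use the following consequence (see Lovász and Vempala, 2007).

**(L)** A nondegenerate log-concave vector in $\mathbb R$ or $\mathbb R^2$ has density at most $C(\det\mathrm{Cov})^{-1/2}$.

### E.2 The case $\alpha\le1/2$

Fix an interior point $\theta$. By (10) and Fatou's lemma, the variance of $(J(\theta+h)-J(\theta))/h$ tends to infinity as $h\to0$. By (L), its absolute value tends to infinity in probability. So $J$ is almost surely not differentiable at $\theta$.

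By Fubini's theorem, $J$ is almost surely non-differentiable almost everywhere. It is then monotone on no interval, and its local maxima are dense as in Appendix D.

### E.3 Regularity and the case $\alpha>3/2$

Let $H=\alpha-1/2>0$. For $n\ge1$ define

$$Y_n=\sum_{2^{n-1}<|i|\le2^n}\ \sum_j\xi_{ij}f_{ij}',$$

and let $Y_0$ consist of $J_{r_0}'$ and the terms with $|i|\le1$. The $Y_n$ are independent smooth functions.

Divide $I$ into $2^n$ equal intervals, called generation $n$. If $Q$ is the one containing $\theta$, put

$$D_n(\theta)=2^{nH}\sup_Q\big(|Y_n|+2^{-n}|Y_n'|\big).$$

By (9), the variables $2^{n(H-k)}Y_n^{(k)}(\theta)$, $k\le2$, are uniformly sub-Gaussian. The inequality $\sup_Q|f|\le|Q|^{-1}\int_Q|f|+\int_Q|f'|$ and Jensen's inequality then give $\mathbb Ee^{D_n(\theta)}\le C$.

Use independence of the blocks, a union bound over generation $N$, and Borel–Cantelli. For a deterministic constant $K$, almost surely

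$$\sup_\theta\sum_{n\le N}D_n(\theta)\le KN\qquad\text{for all large }N.\tag{11}$$

In particular $\sup_\theta D_n=O(n)$. Hence $J'=\sum_nY_n$, with uniform convergence. If $H>1$, the series converges in $C^1$. If $H<1$, then $J'$ is Hölder of every order below $H$.

By (10), $I$ is covered by finitely many relatively open intervals, on each of which some $f_{ij}'$ is positive. On such an interval, $J'/f_{ij}'=\xi_{ij}+G$, where $G$ is independent of $\xi_{ij}$.

If $H>1$, Sard's theorem shows that $-\xi_{ij}$ is almost surely a regular value of $G$. All zeros of $J'$ are then simple, which proves part 1.

For any $H>0$, the function $G$ has only countably many local extreme values. Therefore, almost surely,

$$J'\text{ takes both signs in every neighborhood of each of its interior zeros.}\tag{12}$$

### E.4 The case $1/2<\alpha<3/2$

Here $0<H<1$, and the claimed dimension is $1-H$.

**Upper bound.** Fix $H'<H$. For large $n$, an interval of generation $n$ that contains a zero of $J'$ has $|J'|\le2^{-nH'}$ at its left endpoint. By (10) and (L), $J'(\theta)$ has a uniformly bounded density. So the expected number of endpoints satisfying this inequality is $O(2^{n(1-H')})$. Markov's inequality and Borel–Cantelli bound the dimension by $1-H'$. Let $H'\uparrow H$.

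**Good scales.** Fix a rational open interval $V\subset I$. Let $X_n=\sum_{m\le n}Y_m$, and let $\mathcal F_n$ be generated by the $\xi_{ij}$ with $|i|\le2^n$. Put $\sigma_n=2^{-nH}$.

Let $A_n\in\mathcal F_n$ be the event that some interval $Q$ of generation $n$ has $\overline Q\subset V$ and $\sup_Q|X_n|\le K'\sigma_n$. We show that, for a suitable deterministic $K'$, these events almost surely occur infinitely often if $J'$ has a zero $\theta^*\in V$.

Let $Q$ contain $\theta^*$, and put $\mu=\min(H,1-H)$. Since $X_n(\theta^*)=-\sum_{m>n}Y_m(\theta^*)$,

$$\sup_Q|X_n|\le\sum_{m>n}|Y_m(\theta^*)|+|Q|\sum_{m\le n}\sup_Q|Y_m'|\le C\sigma_n\sum_m2^{-\mu|m-n|}D_m(\theta^*).$$

By (11), the last sum has average at most $CK+o(1)$ over $n\le N$. It is therefore bounded by a deterministic constant for infinitely many $n$, as required.

**Density estimates.** The remainder $\tilde X=J'-X_n$ is independent of $\mathcal F_n$. By (9) and (10), $\operatorname{Var}\tilde X(\theta)$ is comparable to $\sigma_n^2$ for large $n$. Its largest coefficient is $O(2^{-n\alpha})=o(\sigma_n)$. The central limit theorem gives

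$$\mathbb P\big(K'+1\le\tilde X(\theta)/\sigma_n\le K'+2\big)\ge c,$$

uniformly in $\theta$ and large $n$. The density of $\tilde X(\theta)$ is symmetric and unimodal. It is thus at least $c/\sigma_n$ on $\{|y|\le(K'+1)\sigma_n\}$.

Now take distinct $\theta,\theta'$ in one interval of generation $n$, and let $h=|\theta-\theta'|$. Let $L$ be a large constant. For each integer $i\in[L/h,2L/h]$, choose $j$ as in (10) for the point $\theta$. Then $i>2^n$ and $|j-\theta'i|\ge L-x_0-1$. By (9) and (10), $|f_{ij}'(\theta')|\le f_{ij}'(\theta)/2$. Hence, for $|\lambda|\ge|\lambda'|$,

$$\operatorname{Var}\big(\lambda\tilde X(\theta)+\lambda'\tilde X(\theta')\big)\ge c\lambda^2\sum_{L/h\le i\le2L/h}i^{-2\alpha}\ge c\lambda^2h^{2H}.$$

The same holds with the two points exchanged. So the covariance matrix has smallest eigenvalue at least $ch^{2H}$ and largest eigenvalue at least $c\sigma_n^2$.

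On $A_n$, let $Q$ be the leftmost interval witnessing the event. For $\theta,\theta'\in Q$ and $\varepsilon\le\sigma_n$, the density lower bound and (L) give

$$\mathbb P\big(|J'(\theta)|\le\varepsilon\mid\mathcal F_n\big)\ge\frac{c\varepsilon}{\sigma_n},\qquad\mathbb P\big(|J'(\theta)|,|J'(\theta')|\le\varepsilon\mid\mathcal F_n\big)\le\frac{C\varepsilon^2}{\sigma_n|\theta-\theta'|^H}.\tag{13}$$

**Lower bound.** Fix $0<\beta<1-H$. On $A_n$, define a measure on $Q$ and its energy by

$$\nu_\varepsilon(d\theta)=\frac{\sigma_n}{\varepsilon|Q|}\mathbf 1_{|J'(\theta)|\le\varepsilon}\,d\theta,\qquad\mathcal E_\varepsilon=\iint\Big(\frac{|Q|}{|\theta-\theta'|}\Big)^\beta\,\nu_\varepsilon(d\theta)\,\nu_\varepsilon(d\theta').$$

Since $\sigma_n$ is comparable to $|Q|^H$, (13) gives

$$\mathbb E[\nu_\varepsilon(Q)\mid\mathcal F_n]\ge c,\qquad\mathbb E[\nu_\varepsilon(Q)^2\mid\mathcal F_n]\le\mathbb E[\mathcal E_\varepsilon\mid\mathcal F_n]\le C_\beta .$$

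By the Paley–Zygmund and Markov inequalities, the mass is at least $c/2$ and the energy is at most $C_\beta'$, with conditional probability at least some $c_\beta>0$. By the reverse Fatou lemma, with at least the same probability this happens along a sequence $\varepsilon\to0$.

A weak limit along that sequence is a nonzero measure of finite $\beta$-energy, carried by the zeros of $J'$ in $\overline Q$. By Frostman's energy criterion, those zeros have dimension at least $\beta$.

Let $E$ be the event that the zeros of $J'$ in $V$ have dimension at least $\beta$. We have shown that $\mathbb P(E\mid\mathcal F_n)\ge c_\beta$ on $A_n$ for all large $n$. By Lévy's zero–one law, $\mathbb P(E\mid\mathcal F_n)\to\mathbf 1_E$ almost surely. So $E$ holds almost surely whenever $A_n$ occurs infinitely often, and in particular whenever $V$ contains a zero. Taking all rational $V$ and $\beta$ gives the dimension $1-H=3/2-\alpha$.

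Finally, an open interval containing one zero of $J'$ now contains infinitely many. By (12), $J'$ has arbitrarily many sign alternations there. Each passage from a positive to a negative value encloses a local maximum of $J$, so there are infinitely many local maxima. ∎
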